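\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{proposition}{\indent Proposition}
\newtheorem{definition}{\indent Definition}
\newtheorem{remark}{\indent Remark}
\newtheorem{problem}{\indent Problem}

\begin{document}
\title{A short proof of the layer decomposition of accessible sets for exchange spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the accessible sets of an open qubit chain whose generators are the nearest-neighbour $XX$ and $YY$ terms. For a connected measurement set of non-identity Pauli strings, Yu, Wang, Dong, Petersen and Xiang showed that the operators gained by attaching the $k$-th qubit all end on that qubit and induce a connected graph. We derive both facts from a single sorting argument. The Jordan--Wigner transformation turns a Pauli string into two binary rows, and pushing every $1$ to the right leads all operators of a layer to the same operator without leaving the layer. No induction on the chain length or enumeration of patterns is needed. We also correct two points in the wording of the original statement: the layers that meet the measured part of the chain need a convention, and generation from one operator must in general be confined to its layer. We determine exactly when this confinement can be dropped.
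\end{abstract}

\section{INTRODUCTION}
State space models are a standard tool for identifying a quantum system from measurements on a few of its qubits \cite{ZS,SC}. The state vector lists the expectations of the operators in an accessible set, which is obtained by repeatedly commuting the measured operators with the terms of the Hamiltonian. To write down such a model for a chain of any length, one has to know how this set grows when a qubit is attached.

Yu \emph{et al.} answered this question for the exchange chain \cite[Proposition~3]{Yu}. The accessible sets are nested, the operators gained at the $k$-th qubit end on that qubit, and these operators induce a connected graph. Their proof is an induction on $k$ supported by five lemmas. Two of the lemmas enumerate local generation patterns, and three rearrange and shorten sequences of commutators. We know of no other proof in the literature.

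The encoding used below is classical. It is the Jordan--Wigner transformation \cite{JW,LSM}, under which the $XX$ and $YY$ terms are known to form two separate Majorana chains; see, e.g., \cite{CEM} and \cite[Appendix~B.2.2]{PCS}. The closest earlier work treats the generators $Z_j$ and $X_jX_{j+1}$. For these, Diaz \emph{et al.} \cite{Diaz} showed that the number of Majorana factors determines which strings are linked by commutators, and West \emph{et al.} \cite[Appendix~C]{West} described the edges of the resulting graph as moves of single Majorana factors. Lemma~\ref{swap} is the two-chain form of that description, and we claim no novelty for it. Components for far more general Pauli generators are classified in \cite{GHZ}.

The results just quoted describe whole components, whereas the layer decomposition also requires connectivity after the shorter strings have been deleted. Our contribution is to observe that ordinary sorting by adjacent swaps, if directed towards the newly attached qubit, identifies the component and connects its last layer at the same time. The entire proof is in Sections~\ref{encoding} and~\ref{sorting}, and it assumes only the multiplication rules of the Pauli matrices.

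Section~\ref{formulation} sets up the notation and the problem. Section~\ref{main} gives the proof and compares the statement with the wording in \cite{Yu}. Section~\ref{examples} works out six measurement schemes, and Section~\ref{conclusion} is a brief summary.

\section{Problem Formulation}\label{formulation}

\subsection{Accessible sets and their graphs}
Consider $N$ qubits with Hamiltonian
\begin{equation}\label{ham}
H=\sum_{j=1}^{N-1}h_j(X_jX_{j+1}+Y_jY_{j+1}),
\end{equation}
where $X_j,Y_j,Z_j$ are the Pauli matrices on qubit $j$. As in \cite{Yu}, the two terms on each bond are separate generators. The generators of the first $k$ qubits are
\begin{equation}
F_k=\{X_jX_{j+1},\ Y_jY_{j+1}\mid 1\le j<k\}.
\end{equation}

Let $\Omega=\{I,X,Y,Z\}^{\otimes N}$ be the set of Pauli strings. Let $\Omega_k$ consist of the strings that are the identity on all qubits after the $k$-th, so that $\Omega_0=\{I\}$. The strings in
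\begin{equation}
\Omega_{\lfloor k}=\Omega_k-\Omega_{k-1}
\end{equation}
have their last non-identity factor on qubit $k$. These strings, and sets of them, are called \emph{$k$-finite}. We write $\propto$ for equality up to a nonzero scalar.

Two strings either commute or anticommute. We join $O,O'\in\Omega$ by an edge with label $\nu\in F_N$ if $O$ anticommutes with $\nu$ and $O'\propto O\nu$. By orthogonality of the strings, this is the usual generation condition $\mathrm{Tr}(O'^\dagger[O,\nu])\neq0$. The relation is symmetric, because $O\nu$ also anticommutes with $\nu$ and $\nu^2=I$. A set of strings is \emph{connected} if any two of its members are joined by a path inside the set.

\begin{definition}
For $M\subseteq\Lambda\subseteq\Omega$ and $F\subseteq F_N$, let $f(\Lambda,F,M)$ be the set of strings reachable from $M$ by paths that stay in $\Lambda$ and have all their labels in $F$. Paths of length zero are allowed.
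\end{definition}

The \emph{accessible set} of a measurement set $M$ is $f(\Omega,F_N,M)$. Its span is invariant under $O\mapsto\mathrm{i}[H,O]$, so the expectations of its members obey a closed linear differential equation.

\subsection{Problem formulation}
Let $M$ be a nonempty set of non-identity strings, and let $m$ be the least index with $M\subseteq\Omega_m$. Put
\begin{equation}\label{Gk}
G_k=\begin{cases}
f(\Omega,F_k,M), & m\le k\le N,\\
G_m\cap\Omega_k, & 0\le k<m.
\end{cases}
\end{equation}
The first line is the accessible set of the $k$-qubit chain. A chain with fewer than $m$ qubits cannot carry the measurement, and the second line is a convention for those indices (see Remark~\ref{early}). Since $I$ is an isolated vertex, $G_0=\emptyset$. The $k$-th \emph{layer} is
\begin{equation}
G_{\lfloor k}=G_k-G_{k-1},\qquad 1\le k\le N.
\end{equation}

\begin{problem}
For connected $M$, show that every layer $G_{\lfloor k}$ is $k$-finite and connected.
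\end{problem}

\section{Main results}\label{main}
We begin by translating edges into swaps of binary digits. The decomposition then follows by sorting.

\subsection{Encoding the operators}\label{encoding}
For odd $j$, define
\begin{equation}
\alpha_j=Z_1\cdots Z_{j-1}X_j,\qquad \beta_j=Z_1\cdots Z_{j-1}Y_j.
\end{equation}
For even $j$, use the same formulas with $X_j$ and $Y_j$ interchanged. To a $2\times N$ binary array with rows $a$ and $b$, assign the string
\begin{equation}
P(a,b)\propto\prod_{j=1}^N\alpha_j^{a_j}\beta_j^{b_j}.
\end{equation}

\begin{lemma}\label{swap}
The map $P$ is a bijection from the arrays to $\Omega$, with the following properties.
\begin{enumerate}
\item A string is $k$-finite if and only if the last nonzero column of its array is column $k$.
\item The edges labelled $X_jX_{j+1}$ are exactly the swaps of two unequal entries in columns $j$ and $j+1$ of one row. The edges labelled $Y_jY_{j+1}$ are the same swaps in the other row.
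\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that column $k$ is the last nonzero column. Then $P(a,b)$ is the identity after qubit $k$, and on qubit $k$ it is proportional to $X$, $Y$ or $XY$. Hence it is $k$-finite. In particular, only the zero array gives $I$. If two arrays give the same string, their sum modulo $2$ gives $I$, so they are equal. Both sets have $4^N$ elements, so $P$ is bijective and 1) follows.

Multiplying out shows that $\alpha_j\alpha_{j+1}$ and $\beta_j\beta_{j+1}$ are proportional to $X_jX_{j+1}$ and $Y_jY_{j+1}$, in an order that depends on the parity of $j$. Any two of the $2N$ strings $\alpha_i,\beta_i$ anticommute, since their factors anticommute on exactly one qubit. Thus $\alpha_j\alpha_{j+1}$ anticommutes with $\alpha_j$ and $\alpha_{j+1}$ and commutes with all the others. It therefore anticommutes with $P(a,b)$ exactly when $a_j\ne a_{j+1}$. Multiplication by it flips these two entries, which in that case swaps them. The same argument applies to $\beta_j\beta_{j+1}$ and the row $b$.
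\end{proof}

We now identify strings with arrays. The \emph{type} of a string is the pair $(p,q)$ of its row sums.

\subsection{Sorting the layers}\label{sorting}
\begin{proposition}\label{layers}
For the chain \eqref{ham}, let $M$ be a nonempty connected set of non-identity strings, and define $G_k$ by \eqref{Gk}. The following hold for $1\le k\le N$.

Assertion 1: $G_l\subseteq G_k$ whenever $1\le l\le k$.

Assertion 2: The layer $G_{\lfloor k}$ is $k$-finite.

Assertion 3: The layer $G_{\lfloor k}$ is connected, and
\begin{equation}\label{generate}
G_{\lfloor k}=f(\Omega_{\lfloor k},F_k,\{O\})\quad\text{for every }O\in G_{\lfloor k}.
\end{equation}
\end{proposition}
\begin{proof}
Swaps preserve the type, so all members of the connected set $M$ have the same type $(p,q)$. Let $T_k$ be the set of strings of this type in $\Omega_k$. By Lemma~\ref{swap}, no edge with label in $F_k$ leaves $T_k$.

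Take any $O\in T_k$. As long as one of its rows contains adjacent entries $10$ within the first $k$ columns, replace them by $01$. Each step follows an edge with label in $F_k$ and moves a $1$ to the right. The process therefore stops, and it can stop only at the string
\begin{equation}\label{core}
C_k=P\big(0^{k-p}1^p0^{N-k},\ 0^{k-q}1^q0^{N-k}\big),
\end{equation}
where exponents denote repetition. This string does not depend on $O$. Moreover, \emph{no step removes a $1$ from column $k$}.

For $k\ge m$, the set $T_k$ contains $M$, is closed under the edges with labels in $F_k$, and is connected by these edges through $C_k$. Hence $G_k=T_k$. For $k<m$ we also have $G_k=T_m\cap\Omega_k=T_k$. This gives Assertion~1 and
\[
G_{\lfloor k}=T_k-T_{k-1}=T_k\cap\Omega_{\lfloor k},
\]
which gives Assertion~2.

If $O\in G_{\lfloor k}$, then column $k$ is nonzero at the start of the sorting path and remains so. The path thus joins $O$ to $C_k$ inside $G_{\lfloor k}$. Hence the layer is connected and is contained in the right side of \eqref{generate}. The reverse inclusion holds because edges with labels in $F_k$ do not leave $T_k$.
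\end{proof}

The identity $G_k=T_k$ also gives the size of the state vector:
\begin{equation}\label{count}
|G_k|=\binom{k}{p}\binom{k}{q}.
\end{equation}

\subsection{Regarding the original wording}\label{wording}
Proposition~\ref{layers} differs from the printed form of \cite[Proposition~3]{Yu} in two places. In each, the literal reading has counterexamples. Nothing in this subsection is used in the proof above.

First, the third assertion is printed there as
\begin{equation}\label{literal}
G_{\lfloor k}=f(\Omega,F,\{O\})\quad\text{for every }O\in G_{\lfloor k},
\end{equation}
for some $F\subseteq F_N$. Both the discussion and the proof in \cite{Yu} take this to mean that the graph induced on $G_{\lfloor k}$ is connected, which is our Assertion~3. With all of $\Omega$ available, \eqref{literal} can fail. For $M=\{Z_1\}$, the graph on $G_2$ is the cycle
\[
Z_1\overset{X_1X_2}{\longleftrightarrow}Y_1X_2
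\overset{Y_1Y_2}{\longleftrightarrow}Z_2
\overset{X_1X_2}{\longleftrightarrow}X_1Y_2
\overset{Y_1Y_2}{\longleftrightarrow}Z_1 .
\]
Both labels are needed to connect $G_{\lfloor2}=\{Y_1X_2,Z_2,X_1Y_2\}$, and together they also generate $Z_1$. The next proposition settles every case of the literal reading.

\begin{proposition}\label{exact}
Under the assumptions of Proposition~\ref{layers}, let the members of $M$ have type $(p,q)$ and let $G_{\lfloor k}$ be nonempty. A set $F\subseteq F_N$ satisfying \eqref{literal} exists if and only if $p$ or $q$ belongs to $\{0,k\}$.
\end{proposition}
The proof is in the Appendix. The second difference concerns the indices below $m$.

\begin{remark}\label{early}
The convention in \eqref{Gk} agrees with the examples of \cite{Yu}, where the first layer for $M=\{Y_1Z_2\}$ is $G_{\lfloor2}=\{X_2,Y_1Z_2\}$. One could instead apply the formula $G'_k=f(\Omega,F_k,M)$ for all $k\ge1$, with $G'_0=\emptyset$. These sets are nested because the $F_k$ are. Their layers $G'_{\lfloor k}$ equal ours for $k>m$, and for all $k$ if $m=1$. If $m\ge2$, however, Assertion~2 always fails for them, since $G'_{\lfloor1}=M$ is not $1$-finite.

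Connectivity can fail as well. The connected set $M=\{X_2Y_3,Z_3,Y_2X_3\}$ gives $G'_{\lfloor2}=\{Y_1Z_2Y_3,X_1Z_2X_3\}$, which has no edge.

For a single measured string $O$, connectivity does survive. Indeed, $G'_k$ consists of the arrays obtained from $O$ by rearranging the first $k$ entries of each row. For $k\ge2$, such an array lies in $G'_{\lfloor k}$ exactly when its column $k$ differs from that of $O$. In each row, sort the first $k$ entries by moving to the right the symbol that $O$ does not have in column $k$. The final array is independent of the initial one, and an entry of column $k$ that differs from that of $O$ is never changed. Hence $G'_{\lfloor k}$ is connected.
\end{remark}

\section{Illustrative examples}\label{examples}
We apply \eqref{core} and \eqref{count} to the six measurement schemes of \cite{Yu}. In each case it suffices to find the type. The string $C_k$ can then serve as the core operator from which a nonempty layer is generated.

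\paragraph{Measuring $X_1$, $Z_1Y_2$ or $Z_1Z_2X_3$}
These strings are $\alpha_1$, $\alpha_2$ and $\alpha_3$, all of type $(1,0)$. In each case $G_{\lfloor k}=\{\alpha_k\}$.

\paragraph{Measuring $Z_1$}
The string $Z_1\propto\alpha_1\beta_1$ has type $(1,1)$. Thus $|G_N|=N^2$, $|G_{\lfloor k}|=2k-1$ and $C_k=Z_k$. One sorting path in the third layer is
\[
\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix}\to
\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix}\to
\begin{pmatrix}0&0&1\\0&0&1\end{pmatrix},
\]
that is, $Y_1Z_2Y_3\to X_2Y_3\to Z_3$.

\paragraph{Measuring $Y_1Z_2$}
The string $Y_1Z_2\propto\beta_1\alpha_2\beta_2$ has type $(1,2)$, and $C_k=\beta_{k-1}Z_k$ for $k\ge2$. We recover the counts found in \cite{Yu}:
\[
|G_N|=\frac{N^3-N^2}{2},\qquad |G_{\lfloor k}|=\frac{(k-1)(3k-2)}{2}.
\]

\paragraph{Measuring $X_1Y_2Z_3$}
This case is drawn in \cite{Yu} for three and four qubits. The string $X_1Y_2Z_3\propto\beta_1\alpha_2\alpha_3\beta_3$ has type $(2,2)$. For every $N\ge3$, we obtain
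\[
|G_N|=\binom N2^2,\qquad |G_{\lfloor k}|=(k-1)^3,
\]
and $C_k=Z_{k-1}Z_k$ for $k\ge2$.

\section{Conclusion}\label{conclusion}
For the open exchange chain with a connected measurement set, the accessible set consists of all two-row binary arrays with the given row sums. Sorting the rows towards qubit $k$ proves this description. Since the sorting never empties column $k$, it also proves that the $k$-th layer is connected.

\appendix[Proof of Proposition~\ref{exact}]
We keep the notation of the proof of Proposition~\ref{layers}. As the layer is nonempty, $p,q\le k$.

If $p=k$ or $q=k$, then $T_{k-1}$ is empty. The layer is all of $T_k$, and $F=F_k$ satisfies \eqref{literal}.

Suppose that $q=0$ and $0<p<k$. The layer consists of the arrays in $T_k$ with $a_k=1$, so it is closed under edges with labels in $F_{k-1}$. A sorting path that starts in the layer never changes column $k$, so it uses only these labels. Hence $F=F_{k-1}$ satisfies \eqref{literal}. The case $p=0$ is symmetric.

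Finally, suppose that $0<p<k$ and $0<q<k$. Each label acts on one row, and whether it can act depends on that row alone. Therefore, if $(a,b)$ and $(a',b')$ belong to $f(\Omega,F,\{O\})$, so does $(a,b')$: perform the first-row steps of a path to $(a,b)$, and then the second-row steps of a path to $(a',b')$. The layer contains an array $(a,b)$ with $(a_k,b_k)=(0,1)$ and an array $(a',b')$ with $(a'_k,b'_k)=(1,0)$. But column $k$ of $(a,b')$ is zero, so $(a,b')$ is outside the layer. Thus no $F$ satisfies \eqref{literal}. \hfill$\square$

\end{document}
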